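\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,booktabs,pifont}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On Byzantine-Robust Decentralized Learning\\ under Arbitrarily Placed Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

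\begin{document}
\maketitle

\begin{abstract}
Known guarantees for Byzantine-robust learning on a fixed sparse network require the faults to be well spread. If the degree is bounded, a constant number of well-placed faults voids them. This paper bounds only the total weight of the corrupted links. We propose a local algorithm, UnitGossip, in which the descent direction and the correction from each neighbor are normalized. For nonconvex problems with heterogeneity $\zeta$, it brings all but an $O(\nu)$ fraction of the workers to gradient norm $O(\zeta\sqrt{\nu})$, where $\nu$ is an explicit cut parameter of the network. On any bounded-degree expander it tolerates a constant fraction of arbitrarily placed Byzantine workers, in a number of rounds that does not depend on the size of the network. We prove that its error is optimal on such expanders and on tori, and that $\nu$ determines, on every network, whether vanishing error is attainable. The algorithm handles heavy-tailed noise and needs no parameter of the objective.
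\end{abstract}

\section{Introduction}
Optimizers that keep the direction of an update and discard its size are now widely studied. Muon \cite{muon} does this for matrices by orthonormalization. For a matrix with one column, the operation is
\begin{equation}
\dir(z)=z/\|z\| \ , \qquad \dir(0)=0 \ .
\end{equation}
Zhang and Gao \cite{fedmuon} identified a consequence for federated learning. Since every local step has a known length, the disagreement between workers has a deterministic bound that involves neither the gradients nor the noise. This is why their algorithm, FedMuon, needs no problem-specific parameters and tolerates heavy tails. They assume a trusted server and honest workers.

We apply this idea to a network that has neither. Workers talk only to their neighbors in a sparse graph, and some of them are Byzantine. The strongest guarantees we know for heterogeneous data \cite{he,gaucher} require the Byzantine weight around \emph{every} honest worker to be small relative to the algebraic connectivity of the honest subgraph. Gaucher et al.~\cite{gaucher} ask how many Byzantine nodes an arbitrary network can tolerate, and answer within this class. They note that adversarially placed faults can take a network out of the class. Indeed, in a graph of degree $D$, just $D$ faults isolate a worker and make the algebraic connectivity zero, however large the network is. So the following question is open: \textbf{if the adversary chooses where the faults are, how many can a sparse network tolerate, and how accurately can it still learn?}

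An isolated worker cannot be helped. As in almost-everywhere agreement \cite{dppu}, the aim must be a guarantee for almost all workers. We develop an algorithm, UnitGossip, and prove the following for $K$ workers.
\begin{itemize}
\item On any graph, all but a $16\nu$ fraction of the workers reach error $O(\zeta\sqrt\nu)$, provided that the \emph{exposure} $\nu$ of Eq.~(\ref{eq:exposure}) is below an absolute constant (Theorem~\ref{thm:upper}). There is no condition on neighborhoods, and the honest subgraph may be disconnected.
\item With $q$ Byzantine workers, the optimal error is $\Theta(\zeta\sqrt{q/K})$ on bounded-degree expanders and $\Theta(\zeta\sqrt{q^{D/(D-1)}/K})$ on tori of dimension $D\ge2$. UnitGossip attains both (Corollary~\ref{cor:graphs}). On every graph, the fault budget it tolerates is of optimal order (Corollary~\ref{cor:threshold}).
\item The hyperparameters can be set without the smoothness, the heterogeneity, the noise level or the tail index (Corollary~\ref{cor:free}).
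\end{itemize}
Table~\ref{tab} compares these results with earlier ones. The known step length is central to the proof. It fixes in advance how hard neighbors must pull on each other to stay together. A corrupted link can pull no harder, so all of them together shift the average model by only a small fraction of one step.

\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\caption{Guarantees for nonconvex problems with heterogeneous data. Here $b_{\max}$ is the largest Byzantine weight around an honest worker, and $\gamma$ is the algebraic connectivity of the honest subgraph, whose largest Laplacian eigenvalue is taken to be of order one. The first two rows cover all honest workers and bound the root mean square gradient norm. Ours cover almost all workers and bound the mean norm, as in \cite{fedmuon}.}
\label{tab}
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Algorithm} & \textbf{Fault} & \textbf{Limiting} & \textbf{Arbitrary} & \textbf{Heavy}\\
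 & \textbf{Condition} & \textbf{Error} & \textbf{Placement} & \textbf{Tails}\\
\midrule
ClippedGossip \cite{he} & $b_{\max}\lesssim\gamma^2$ & $O(\zeta\sqrt{b_{\max}}/\gamma)$ & \xmark & \xmark\\
CS$_+$-RG \cite{gaucher} & $b_{\max}\lesssim\gamma$ & $O(\zeta\sqrt{b_{\max}}/\gamma)$ & \xmark & \xmark\\
\midrule
UnitGossip, any graph & $\nu\lesssim1$ & $O(\zeta\sqrt\nu)$ & \cmark & \cmark\\
UnitGossip, expander & $q\lesssim K$ & $\Theta(\zeta\sqrt{q/K})$ & \cmark & \cmark\\
UnitGossip, torus & $q\lesssim K^{1-1/D}$ & $\Theta(\zeta\sqrt{q^{D/(D-1)}/K})$ & \cmark & \cmark\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Byzantine-Robust Optimization and Agreement}
With a trusted server and a fraction $\alpha$ of Byzantine workers, the optimal error is $\Theta(\zeta\sqrt\alpha)$ \cite{bucketing}. For sparse graphs, \cite{he} clipped the differences between neighbors, using radii that depend on which neighbors are honest. Later, \cite{gaucher} gave an implementable rule that works when $4b_{\max}<\gamma$, and showed that no condition on $b_{\max}$ and $\gamma$ alone can improve on $2b_{\max}<\gamma$. The method of \cite{rpel} lets each worker pull from $O(\log K)$ freshly sampled peers, which requires that any pair can communicate.

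The closest algorithms are based on total variation. Ben-Ameur et al.~\cite{tv} used it for consensus with stubborn agents and related exact consensus to graph cuts. Peng et al.~\cite{peng} added the signs of neighbor differences to stochastic gradient steps. Our gossip operator is the Euclidean version of theirs. Their analysis assumes strong convexity and a connected honest subgraph. Its penalty scales with the largest local gradient at the optimum, and its error grows with the penalty and the dimension.

Giving up a few honest nodes is an idea of Dwork et al.~\cite{dppu}. Upfal \cite{upfal} tolerated a linear number of faults on strong expanders, with exponential computation. Efficient routing against a constant fraction of faulty links is known on specially constructed networks \cite{bafna}. With only local knowledge of an expander, \cite{augustine} tolerates $o(K/\log K)$ faults. These works solve exact agreement or transmission, which we do not attempt. Our Lemma~\ref{lem:core} is a variant of the pruning arguments in \cite{upfal,pruning}.

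\subsection{Normalized Updates}
Normalized SGD with momentum was analyzed in \cite{cutkosky}. It converges under heavy-tailed noise without a clipping threshold \cite{liu}, as does its minibatch version \cite{hubler}. FedMuon \cite{fedmuon} carries these properties to local updates through its deterministic consensus bound. In the server setting, normalized momentum \cite{yang} and clipped averages \cite{history} have both been used against Byzantine workers.

\section{Problem Setup}
\subsection{Problem Definition}
The workers form a set $V$ of size $K\ge2$ and communicate in synchronous rounds. The graph $G$ has symmetric weights $w_{kl}\ge0$ with $w_{kk}=0$ and $\sum_lw_{kl}\le1$. A \emph{link} is a pair of positive weight, and $w(\partial S)$ is the total weight of the links leaving $S\subseteq V$.

Before the run, an adversary chooses a set $\cB$ of at most $K/2$ Byzantine workers. It also chooses a set of \emph{corrupted} links, which contains every link touching $\cB$ and has total weight at most $b>0$. Thus any $q$ Byzantine workers fit in the budget $b=q$. Over a corrupted link, the adversary delivers arbitrary vectors in both directions, knowing all loss functions and everything that has happened so far. The honest workers $\cH=V\setminus\cB$ start from a common point $x_0$ and aim to solve
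\begin{equation}
\min_{x\in\mathbb R^d}f(x)=\frac1{|\cH|}\sum_{k\in\cH}f^{(k)}(x) \ .
\end{equation}
All norms are Euclidean. We define the \emph{exposure} of $G$ to the budget $b$ as
\begin{equation}\label{eq:exposure}
\nu_G(b)=\max_{0<|S|\le K/2}\ \frac{|S|}{K}\,\min\Big\{1,\frac{b}{w(\partial S)}\Big\}^2 \ ,
\end{equation}
with $b/0=\infty$. A set that the adversary can cut off counts at its full size, and a better connected set is discounted. In terms of the conductance $\phi=\min_{0<|S|\le K/2}w(\partial S)/|S|$, the inequality $\min\{1,a\}^2\le a$ gives
\begin{equation}\label{eq:conductance}
\nu_G(b)\le \frac{b}{\phi K} \ .
\end{equation}

\subsection{Assumption}
\begin{assumption}\label{a:smooth}
For $k\in\cH$, the gradient $\nabla f^{(k)}$ is $L$-Lipschitz. Moreover, $\Delta=f(x_0)-\inf f<\infty$.
\end{assumption}
\begin{assumption}\label{a:noise}
Conditionally on everything that precedes it, a stochastic gradient drawn by $k\in\cH$ at $x$ has mean $\nabla f^{(k)}(x)$ and satisfies $\E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^p\le\sigma^p$, where $p\in(1,2]$.
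\end{assumption}
\begin{assumption}\label{a:het}
For all $x$, $\frac1{|\cH|}\sum_{k\in\cH}\|\nabla f^{(k)}(x)-\nabla f(x)\|^2\le\zeta^2$.
\end{assumption}
\begin{assumption}\label{a:net}
The workers know a number $\nu$ with $\nu_G(b)\le\nu\le10^{-6}$, and they know $h=b/(\nu K)$.
\end{assumption}
The first three assumptions correspond to those of \cite{fedmuon}. The last one concerns the intact graph and does not depend on where the faults are. For $\alpha K$ Byzantine workers, Eq.~(\ref{eq:conductance}) allows $\nu=\alpha/\phi$ and $h=\phi$. We have not optimized any numerical constant.

\section{Algorithm}
Suppose that each worker $k$ holds a vector $z^{(k)}$ and sends it to its neighbors. Let $\tilde z^{(l\to k)}$ be the vector that $k$ receives from $l$, which equals $z^{(l)}$ unless the link is corrupted. All communication goes through the operator
\begin{equation}
\cG^{(k)}(z)=\sum_l w_{kl}\dir\big(\tilde z^{(l\to k)}-z^{(k)}\big) \ .
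\end{equation}

\begin{algorithm}[ht]
\caption{UnitGossip, at worker $k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, positive integers $N,B,J$, and an integer $\tau\ge2$.
\STATE $x^{(k)}_0=x_0$, \ $u^{(k)}_0=0$
\FOR{$r=0,\dots,N-1$}
\FOR{$t=r\tau,\dots,(r+1)\tau-1$}
\STATE Draw $B$ stochastic gradients at $x^{(k)}_t$
\STATE $x^{(k)}_{t+1}=x^{(k)}_t-\eta u^{(k)}_r+\frac{24\eta}{h\sqrt\nu}\,\cG^{(k)}(x_t)$
\ENDFOR
\STATE $m^{(k)}_{r+1}=$ the average of these $B\tau$ stochastic gradients
\FOR{$j=-J,\dots,J$ in parallel}
\STATE $v^{(k)}_j=m^{(k)}_{r+1}/\max\{2^j,\|m^{(k)}_{r+1}\|\}$, \ $z^{(k)}_{j,0}=0$
\STATE $z^{(k)}_{j,i+1}=z^{(k)}_{j,i}+v^{(k)}_j+\frac{192}{h}\,\cG^{(k)}(z_{j,i})$ \ for $i=0,\dots,\tau-1$
\STATE $y^{(k)}_j=\frac{2}{\tau(\tau-1)}\sum_{i=0}^{\tau-1}z^{(k)}_{j,i}$
\ENDFOR
\STATE $u^{(k)}_{r+1}=\dir(y^{(k)}_{j})$ for the largest $j$ with $\|y^{(k)}_j\|\ge10^4\nu$, or $0$ if there is none
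\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} runs for $N$ periods and makes $T=N\tau$ model updates. In Step 5, a worker moves along a unit direction while its neighbors pull on it. Steps 8--13 compute the next direction. The scale of the gradients is unknown, so Step 9 maps the local gradient into the unit ball at every dyadic scale. Steps 10 and 11 estimate the network average at each scale. Small scales distort this average, and at large scales it is smaller than what the adversary can add. Step 13 therefore takes the largest scale at which the estimate is too long to be a forgery. Different workers may take different scales.

A period lasts $2\tau$ rounds, in which a worker sends $(2J+2)\tau$ vectors to each neighbor. Messages are never relayed, and no worker needs a map of the graph.

\section{Theoretical Results}
We first bound the error of UnitGossip and then show that it is unavoidable.

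\subsection{Convergence Rate Under Arbitrarily Placed Faults}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:net}, suppose that
\begin{equation}\label{eq:cond}
\tau\ge1+\frac{256(2J+1)}{h^2\nu^{3/2}} \ , \qquad \nu2^J\ge\sqrt{2L\Delta}+2L\eta T \ .
\end{equation}
There is a set $\cC\subseteq\cH$ of at least $(1-16\nu)K$ workers, determined by $G$, $b$, $\nu$ and the location of the faults, such that for every strategy of the adversary
\begin{align}
\mathrm{Err}&:=\frac1{T|\cC|}\sum_{t=0}^{T-1}\sum_{k\in\cC}\E\|\nabla f(x^{(k)}_t)\|\notag\\
&\le O\left(\zeta\sqrt\nu+\frac{\Delta}{\eta T}+L\eta\tau+\sigma\Big(\frac{\nu+1/K}{B\tau}\Big)^{1-\frac1p}+2^{-J}\right) \ ,\label{eq:main}
\end{align}
where $O(\cdot)$ hides an absolute constant. For each single $k\in\cC$, the quantity $\frac1T\sum_t\E\|\nabla f(x^{(k)}_t)\|$ obeys the same bound with $KL\eta\tau$ in place of $L\eta\tau$.
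\end{theorem}
The workers in $\cC$ also stay close to each other (Lemma~\ref{lem:consensus}). In the next two corollaries, $\tau$ is the smallest integer allowed by Eq.~(\ref{eq:cond}).

\begin{corollary}\label{cor:free}
Set $J=\lceil\log_2(N/\nu)\rceil$, $\eta=\frac1{\tau\sqrt N}$ and $B=\lceil(\nu+\frac1K)\frac N\tau\rceil$. For all $N\ge16L^2+2\sqrt{2L\Delta}$,
\begin{equation}
\mathrm{Err}\le O\left(\zeta\sqrt\nu+\frac{\Delta+L+1}{\sqrt N}+\frac{\sigma}{N^{(p-1)/p}}\right) \ .
\end{equation}
As $N\to\infty$, the limiting error of every worker in $\cC$ is $O(\zeta\sqrt\nu)$.
\end{corollary}

\begin{remark}
(\textbf{No Problem-Specific Parameters}) These settings use none of $L,\Delta,\sigma,p,\zeta$. For large $N$, a worker draws $M=\Theta((\nu+1/K)N^2)$ samples, so the last term is of order $\sigma((\nu+1/K)/M)^{\frac{p-1}{2p}}$. This is the rate of FedMuon with $\nu+1/K$ in place of $1/K$.
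\end{remark}

\begin{corollary}\label{cor:eps}
Let $0<\epsilon\le\sqrt{L\Delta}$. With tuned hyperparameters, $\mathrm{Err}\le O(\zeta\sqrt\nu+\epsilon)$ after
\begin{equation}
2T=\tilde O\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac1{h^2\nu^{3/2}}\Big)\right)
\end{equation}
rounds, where $\tilde O$ hides a logarithm of $L\Delta$, $1/\epsilon$ and $1/\nu$. Each worker draws $O\big(T+(\nu+\frac1K)\frac{L\Delta}{\epsilon^2}(\frac\sigma\epsilon)^{\frac p{p-1}}\big)$ stochastic gradients.
\end{corollary}
For $p=2$, the last term is the one obtained in \cite{bucketing} with a trusted server and a Byzantine fraction $\nu$. If the conductance and the Byzantine fraction are constants, then so are $h$ and $\nu$. The number of rounds is then $\tilde O(L\Delta/\epsilon^2)$, whatever $K$ and $d$ are.

\subsection{Optimality}
The next bound holds for every algorithm, including randomized ones that know the graph, use exact gradients and send unlimited messages.

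\begin{theorem}\label{thm:lower}
Let $L,\zeta>0$. Suppose that $\cH$ is split into nonempty sets $A$ and $A'$, and that all links between them are corrupted. For every algorithm, there are an attack and an instance of Assumptions~\ref{a:smooth}--\ref{a:het} with $\sigma=0$ on which at least half of the workers $k\in A$ have outputs satisfying $\E\|\nabla f(\hat x^{(k)})\|\ge\zeta\sqrt{|A'|/|A|}$.
\end{theorem}
With $A$ the smaller side, this shows that some workers must be given up. With $|A|\ge K/2$, the bound applies to at least $K/4$ workers. Up to a factor $8$, it then applies to the average over any $7K/8$ workers, and hence to $\mathrm{Err}$. The lower bounds below are meant in this sense, and the upper bounds refer to the limiting error in Corollary~\ref{cor:free}.

\begin{corollary}\label{cor:graphs}
Let the adversary choose any set of at most $q$ Byzantine workers. In each case below, the stated error is optimal and UnitGossip attains it.
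\begin{enumerate}
\item On every graph with maximum degree $D=O(1)$ and conductance $\phi=\Omega(1)$, the error is $\Theta(\zeta\sqrt{q/K})$ for $D\le q\le10^{-6}\phi K$.
\item On the torus of fixed dimension $D\ge2$ with equal sides and weights $\frac1{2D}$, the error is $\Theta(\zeta\sqrt{q^{D/(D-1)}/K})$ for $2D\le q\le\frac1{2D}(10^{-6}K)^{1-1/D}$.
\item For all integers $1\le q\le s\le10^{-8}K$, there is a graph of conductance $\phi=\Theta(q/s)$ on which the error is $\Theta(\zeta\sqrt{q/(\phi K)})$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:threshold}
Let $(G_i,b_i)$ be any sequence of graphs and budgets.
\begin{enumerate}
\item If $\nu_{G_i}(b_i)\to0$, then for every constant $c\ge1$, UnitGossip has error $o(\zeta)$ at all but an $o(1)$ fraction of the workers against the budget $cb_i$.
\item Otherwise there are constants $c,\theta>0$ such that, for infinitely many $i$, the budget $cb_i$ forces error at least $\theta\zeta$ at a quarter of the workers, for every algorithm.
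\end{enumerate}
\end{corollary}

\section{Sketch of the Proof}
\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
The lemmas below hold under the hypotheses of Theorem~\ref{thm:upper} and are proved in Appendix~\ref{app:upper}. Let
\begin{equation}
\omega(s)=\min\{s,\,4\sqrt{\nu Ks}\} \ .
\end{equation}
Given $\cC\subseteq\cH$, call a link \emph{clean} if it is not corrupted and both of its ends lie in $\cC$. For $k\in\cC$, let $b_k$ be the total weight of the other links at $k$. For $S\subseteq\cC$, let $\cut(S)$ be the weight of the clean links between $S$ and $\cC\setminus S$. The first step finds a core in which every small group is tied more strongly to the rest of the core than to everything else.

\begin{lemma}\label{lem:core}
(\textbf{Core}) There is a set $\cC\subseteq\cH$ with $|V\setminus\cC|\le16\nu K$ and $\sum_{k\in\cC}b_k\le3b$ such that
\begin{equation}\label{eq:core}
\cut(S)\ge\sum_{k\in S}b_k+\frac h{16}\,\omega(|S|)\qquad\text{for all }S\subseteq\cC\text{ with }|S|\le|\cC|/2 \ .
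\end{equation}
\end{lemma}
The core is used only in the analysis, which treats all other workers as adversarial. From now on $n=|\cC|$, a bar denotes an average over $\cC$, and
\[
\cD(z)=\frac1n\sum_{k\in\cC}\|z^{(k)}-\bar z\| \ ,\qquad \TV(z)=\sum_{\{k,l\}\text{ clean}}w_{kl}\|z^{(k)}-z^{(l)}\| \ .
\]
Call nonnegative numbers $(a_k)_{k\in\cC}$ \emph{spread} if $\sum_{k\in S}a_k\le\omega(|S|)$ for all $S\subseteq\cC$. The constant family $a_k=4\sqrt\nu$ is spread, and so is the average of two spread families.

\begin{lemma}\label{lem:poincare}
(\textbf{Poincar\'e Inequality}) For every spread family $(a_k)$ and all vectors $(z^{(k)})_{k\in\cC}$,
\begin{equation}
\TV(z)\ge\sum_{k\in\cC}\Big(b_k+\frac h{48}a_k\Big)\|z^{(k)}-\bar z\| \ .
\end{equation}
\end{lemma}
The coefficient of $b_k$ is exactly one. This matters because a corrupted link pulls as hard as a clean link of the same weight. The clean links cancel that pull, and the surplus absorbs the local steps.

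\begin{lemma}\label{lem:consensus}
(\textbf{Consensus Error}) Let $\lambda>0$. Suppose that the core starts from a common vector and runs $z^{(k)}_{i+1}=z^{(k)}_i+v^{(k)}_i+\frac{96\lambda}h\cG^{(k)}(z_i)$. Suppose that for every $i$ there is a vector $v_i^\circ$ for which $(\|v^{(k)}_i-v^\circ_i\|/\lambda)_{k\in\cC}$ is spread. Then, for all $i\ge0$ and $I\ge1$,
\begin{equation}\label{eq:gossip}
\|\bar z_{i+1}-\bar z_i-\bar v_i\|\le300\lambda\nu \ ,\qquad\frac1I\sum_{i=0}^{I-1}\cD(z_i)\le\frac{1600\lambda}{h^2\sqrt\nu} \ .
\end{equation}
In particular, on every run of Algorithm~\ref{alg}, with $r=\lfloor t/\tau\rfloor$,
\begin{equation}\label{eq:model}
\|\bar x_{t+1}-\bar x_t+\eta\bar u_r\|\le\frac\eta8 \ ,\qquad\frac1T\sum_{t=0}^{T-1}\cD(x_t)\le\eta\tau \ .
\end{equation}
\end{lemma}
The last inequality has the form of the consensus bound of FedMuon. Here it holds with no server and under attack.

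To describe the direction step, define the following norms of a family $e=(e^{(k)})_{k\in\cC}$:
\begin{equation}
\cT(e)=\max_{\emptyset\ne S\subseteq\cC}\ \min\Big\{1,\sqrt{\frac{\nu K}{|S|}}\Big\}\frac1K\sum_{k\in S}\|e^{(k)}\| \ ,\qquad\cE(e)=\|\bar e\|+2\cT(e) \ .
\end{equation}
Let $g_r=\nabla f(\bar x_{r\tau})$. For $r\ge1$, let $E_r=\cE\big((m^{(k)}_r-g_r)_{k\in\cC}\big)$.

\begin{lemma}\label{lem:direction}
(\textbf{Direction Error}) If $1\le r\le N$ and $\|g_r\|\ge4\cdot10^4E_r+2^{-J}$, then $\|\bar u_r-\dir(g_r)\|\le3/8$.
\end{lemma}
Normalization is used a second time here. A few workers may hold very poor estimates, but each of them contributes at most a unit vector to $\bar u_r$.

\begin{lemma}\label{lem:gradient}
(\textbf{Gradient Error}) We have
\begin{equation}
\frac1N\sum_{r=1}^{N}\E[E_r]\le7\zeta\sqrt\nu+9L\eta\tau+7\sigma\Big(\frac{\nu+1/K}{B\tau}\Big)^{1-\frac1p} \ .
\end{equation}
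\end{lemma}
This is the only probabilistic step. In each period, either $\bar x$ moves along a descent direction or $\|g_r\|$ is already $O(E_r+2^{-J})$. Summing over the periods gives Theorem~\ref{thm:upper}.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
The adversary silences the cut, so the workers in $A$ cannot tell in which of two opposite directions the losses in $A'$ are tilted. This is a standard indistinguishability argument, of the kind used in \cite{bucketing,he}. Appendix~\ref{app:lower} gives the details and the cuts needed for the corollaries.

\section{Conclusion}
Normalized updates let a sparse network learn from heterogeneous data under arbitrarily placed Byzantine faults. The tolerated budget is of optimal order on every graph. The error is optimal on bounded-degree expanders, on tori, and as a function of the conductance.

The results are theoretical, and the constants are too large for direct practical use. On graphs such as long thin tubes, the exposure can be much larger than the fraction of workers that can be cut off, so our two error bounds need not match there. We do not claim that the number of rounds is optimal, and we do not cover faults that move during the run.

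\appendix
\section{Convergence Analysis Under Arbitrarily Placed Faults}\label{app:upper}
We twice pass from scalars to vectors by a standard identity. If $\psi$ is a standard Gaussian vector, then $\E_\psi|\langle\psi,z\rangle|^p=c_p\|z\|^p$ for all $z$, where $c_p>0$ depends only on $p$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:core}}]
Recall that $b=h\nu K$. Since $\nu_G(b)\le\nu$,
\begin{equation}\label{eq:iso}
w(\partial S)\ge h\sqrt{\nu K|S|}\qquad\text{whenever }\nu K<|S|\le K/2 \ .
\end{equation}
Since $w(\partial\cB)\le b$ and $|\cB|\le K/2$, we also have $|\cB|\le\nu K$.

Start from $\cC=\cH$. While some $S\subseteq\cC$ with $|S|\le|\cC|/2$ violates Eq.~(\ref{eq:core}), remove it from $\cC$ and recompute the clean links. A violating set is nonempty, so the process ends, and Eq.~(\ref{eq:core}) holds when it does.

Let $\beta(\cC)=\sum_{k\in\cC}b_k$, so that $w(\partial\cC)\le\beta(\cC)$. Initially $\beta\le2b$, because each corrupted link is counted at most twice. Removing a violating set $S$ gives
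\begin{equation}\label{eq:beta}
\beta(\cC\setminus S)=\beta(\cC)-\sum_{k\in S}b_k+\cut(S)<\beta(\cC)+\frac h{16}\omega(|S|) \ .
\end{equation}
Since $\omega(s)\le s$, we have $\beta(\cC)\le2b+h\nu K=3b$ as long as $|V\setminus\cC|\le16\nu K$.

Suppose that some removal is the first to produce a set $\cC'=\cC\setminus S$ with $|V\setminus\cC'|>16\nu K$. Let $s=\min\{|\cC'|,|V\setminus\cC'|\}\le K/2$. We have $|V\setminus\cC'|\ge|S|$ and $|\cC'|\ge|\cC|/2\ge|S|$. Also $|\cC|/2\ge(1-16\nu)K/2>16\nu K$. Hence $s\ge|S|$ and $s>16\nu K$. By Eqs.~(\ref{eq:iso}) and~(\ref{eq:beta}),
\[
h\sqrt{\nu Ks}\le w(\partial\cC')\le\beta(\cC')<3h\nu K+\frac h4\sqrt{\nu Ks} \ .
\]
This gives $s<16\nu K$, a contradiction.
\end{proof}
In particular, $n\ge0.99K$ and $n\ge2$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:poincare}}]
Let $c_k=b_k+\frac h{48}a_k$. Since $\omega(n)\ge4\sqrt\nu\,n$ and $n\ge36\sqrt\nu K$, we have $3b\le\frac h{48}\omega(n)$. Therefore $n\bar c\le\frac h{24}\omega(n)$. The ratio $\omega(s)/s$ is nonincreasing, so $|S|\bar c\le\frac h{24}\omega(|S|)$ for all $S\subseteq\cC$. For $|S|\le n/2$, Eq.~(\ref{eq:core}) now gives
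\begin{equation}\label{eq:cuts}
\sum_{k\in S}(c_k+\bar c)\le\sum_{k\in S}b_k+\frac h{16}\omega(|S|)\le\cut(S) \ .
\end{equation}

First let the $z^{(k)}$ be scalars with median $\mu$. Put $S_\theta=\{k:z^{(k)}>\theta\}$ for $\theta>\mu$ and $S_\theta=\{k:z^{(k)}<\theta\}$ for $\theta<\mu$. Each of these sets has at most $n/2$ elements. Hence
\[
\TV(z)=\int_{\mathbb R}\cut(S_\theta)\,d\theta\ge\sum_{k\in\cC}(c_k+\bar c)|z^{(k)}-\mu|\ge\sum_{k\in\cC}c_k|z^{(k)}-\bar z| \ .
\]
The second step is Eq.~(\ref{eq:cuts}). The third uses the triangle inequality and $n|\bar z-\mu|\le\sum_k|z^{(k)}-\mu|$. For vectors, apply the scalar inequality to $\langle\psi,z^{(k)}\rangle$ and take the expectation over $\psi$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:consensus}}]
Write $\rho=96\lambda/h$. For $k\in\cC$,
\begin{equation}\label{eq:split}
\cG^{(k)}(z)=\sum_{l:\,\{k,l\}\text{ clean}}w_{kl}\dir(z^{(l)}-z^{(k)})+\chi^{(k)} \ ,\qquad\|\chi^{(k)}\|\le b_k \ .
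\end{equation}
The clean terms cancel in the sum over $\cC$. Thus $\|\bar z_{i+1}-\bar z_i-\bar v_i\|\le3b\rho/n=288\lambda\nu K/n\le300\lambda\nu$.

For the second bound, fix $i$ and write $s^{(k)}=v^{(k)}_i-v^\circ_i$. The family $a_k=\|s^{(k)}\|/(2\lambda)+2\sqrt\nu$ is spread. Pairing the two ends of each clean link in Eq.~(\ref{eq:split}) and applying Lemma~\ref{lem:poincare}, we obtain
\begin{align}
\rho\sum_{k\in\cC}\langle z^{(k)}_i-\bar z_i,\cG^{(k)}(z_i)\rangle&\le-\rho\TV(z_i)+\rho\sum_{k\in\cC}b_k\|z^{(k)}_i-\bar z_i\|\notag\\
&\le-\sum_{k\in\cC}\big(\|s^{(k)}\|+4\lambda\sqrt\nu\big)\|z^{(k)}_i-\bar z_i\| \ .\label{eq:pull}
\end{align}
Eq.~(\ref{eq:core}) for a singleton gives $\omega(1)\le16/h$, so $\|s^{(k)}\|\le16\lambda/h$. Since $\|\cG^{(k)}\|\le1$, it follows that $\|s^{(k)}+\rho\cG^{(k)}(z_i)\|\le112\lambda/h$.

Let $\Phi_i=\frac1{2n}\sum_{k\in\cC}\|z^{(k)}_i-\bar z_i\|^2$. The mean minimizes the sum of squared distances, so
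\begin{align*}
\Phi_{i+1}&\le\frac1{2n}\sum_{k\in\cC}\|z^{(k)}_{i+1}-\bar z_i-v^\circ_i\|^2\\
&\le\Phi_i+\frac1n\sum_{k\in\cC}\langle z^{(k)}_i-\bar z_i,\,s^{(k)}+\rho\cG^{(k)}(z_i)\rangle+\frac{6272\lambda^2}{h^2}\\
&\le\Phi_i-4\lambda\sqrt\nu\,\cD(z_i)+\frac{6272\lambda^2}{h^2} \ ,
\end{align*}
where the last step is Eq.~(\ref{eq:pull}). Summing over $i<I$, with $\Phi_0=0\le\Phi_I$, proves Eq.~(\ref{eq:gossip}).

Step 5 of Algorithm~\ref{alg} is the case $\lambda=\eta/(4\sqrt\nu)$, $v^{(k)}_t=-\eta u^{(k)}_r$ and $v^\circ_t=0$. The hypothesis holds because $\|v^{(k)}_t\|/\lambda\le4\sqrt\nu$. The two bounds become $75\sqrt\nu\,\eta\le\eta/8$ and $400\eta/(h^2\nu)\le\eta\tau$, where we used $\nu\le10^{-6}$ and Eq.~(\ref{eq:cond}).
\end{proof}

Smoothness gives $\|g_0\|\le\sqrt{2L\Delta}$. Together with Eqs.~(\ref{eq:model}) and~(\ref{eq:cond}), this shows that on every run
\begin{equation}\label{eq:speed}
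\|\bar x_{t+1}-\bar x_t\|\le\tfrac98\eta\quad\text{for }t<T \ ,\qquad\|g_r\|\le\nu2^J\quad\text{for }r\le N \ .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:direction}}]
Drop the index $r$, and write $e^{(k)}=m^{(k)}-g$ and $\vartheta=10^4\nu\le10^{-2}$. Let $j_0$ be the integer with
\[
\frac{\|g\|}{4\vartheta}<2^{j_0}\le\frac{\|g\|}{2\vartheta} \ .
\]
Since $2^{-J}\le\|g\|\le\nu2^J$, we have $-J\le j_0\le J$. Fix $j$ with $j_0\le j\le J$, and put $R=2^j$. Then $R\ge25\|g\|$ and $R\ge E/\nu\ge2\cT(e)/\nu$. By the definition of $\cT$,
\begin{equation}\label{eq:large}
\sum_{k\in S}\|e^{(k)}\|\le\frac{\cT(e)}{\nu}\sqrt{\nu K|S|}\le\frac R2\sqrt{\nu K|S|}\le\frac R2|S|\qquad\text{if }|S|\ge\nu K \ .
\end{equation}

\emph{The average at scale $R$ points along $g$.} Let $S=\{k\in\cC:\|e^{(k)}\|>R/2\}$. Eq.~(\ref{eq:large}) forces $|S|<\nu K$, and hence $\sum_{k\in S}\|e^{(k)}\|\le K\cT(e)$. For $k\notin S$ we have $\|m^{(k)}\|\le R$, so $Rv^{(k)}_j=m^{(k)}$. For $k\in S$ we have $\|Rv^{(k)}_j-m^{(k)}\|=\max\{\|m^{(k)}\|-R,0\}\le\|e^{(k)}\|$. Therefore
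\begin{equation}\label{eq:bias}
\|R\bar v_j-g\|\le\|\bar e\|+\frac Kn\cT(e)\le E\le\frac{\|g\|}{4\cdot10^4} \ .
\end{equation}

\emph{Most workers learn this average.} The vector $Rv^{(k)}_j$ is the projection of $m^{(k)}$ onto the ball of radius $R$ about the origin, which contains $g$. Thus $\|v^{(k)}_j-g/R\|\le\min\{2,\|e^{(k)}\|/R\}$. It follows that $(\|v^{(k)}_j-g/R\|/2)_k$ is spread. Indeed, its sum over any set $S$ is at most $|S|$, which equals $\omega(|S|)$ if $|S|<\nu K$. For larger sets, Eq.~(\ref{eq:large}) also bounds the sum by $\frac14\sqrt{\nu K|S|}$.

So Lemma~\ref{lem:consensus} applies to Step 10 with $\lambda=2$. It gives $\|\bar z_{j,i}-i\bar v_j\|\le600\nu i$. Since $\cD$ is a seminorm, Step 11 yields
\[
\|\bar y_j-\bar v_j\|\le600\nu \ ,\qquad\cD(y_j)\le\frac{6400}{(\tau-1)h^2\sqrt\nu}\le\frac{25\nu}{2J+1} \ ,
\]
where the last step is Eq.~(\ref{eq:cond}). By Markov's inequality, at most $\frac n{16(2J+1)}$ core workers have $\|y^{(k)}_j-\bar y_j\|>400\nu$. By a union bound over the scales, at least $15n/16$ core workers satisfy
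\begin{equation}\label{eq:accurate}
\|y^{(k)}_j-\bar v_j\|\le1000\nu=\vartheta/10\qquad\text{for all }j_0\le j\le J \ .
\end{equation}

\emph{These workers select a good scale.} By Eq.~(\ref{eq:bias}), $\|\bar v_{j_0}\|\ge1.9\vartheta$. A worker satisfying Eq.~(\ref{eq:accurate}) therefore has $\|y^{(k)}_{j_0}\|\ge\vartheta$. In Step 13 it selects some $j\ge j_0$, and $\|y^{(k)}_j\|\ge\vartheta$ at that scale. We apply the inequality $\|\dir(a)-\dir(a')\|\le2\|a-a'\|/\|a\|$ twice:
\begin{align*}
\|u^{(k)}-\dir(g)\|&\le\|\dir(y^{(k)}_j)-\dir(\bar v_j)\|+\|\dir(g)-\dir(2^j\bar v_j)\|\\
&\le\frac15+\frac2{4\cdot10^4}\le\frac14 \ .
\end{align*}
For the other workers this distance is at most $2$. Averaging gives $\|\bar u-\dir(g)\|\le\frac14+\frac2{16}=\frac38$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gradient}}]
For $a\in[1,2]$ we have $\min\{1,\sqrt{\nu K/|S|}\}\le(\nu K/|S|)^{1-1/a}$. H\"older's inequality then gives
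\begin{equation}\label{eq:holder}
\cT(e)\le\nu^{1-\frac1a}\Big(\frac1K\sum_{k\in\cC}\|e^{(k)}\|^a\Big)^{\frac1a} \ .
\end{equation}
Fix $r\ge1$, and let $t$ range over $(r-1)\tau\le t<r\tau$. Decompose $m^{(k)}_r-g_r=e^{(k)}_1+e^{(k)}_2+e^{(k)}_3$, where
\begin{align*}
e^{(k)}_1&=\nabla f^{(k)}(\bar x_{r\tau})-\nabla f(\bar x_{r\tau}) \ ,\\
e^{(k)}_2&=\frac1\tau\sum_t\big(\nabla f^{(k)}(x^{(k)}_t)-\nabla f^{(k)}(\bar x_{r\tau})\big) \ ,\\
e^{(k)}_3&=m^{(k)}_r-\frac1\tau\sum_t\nabla f^{(k)}(x^{(k)}_t) \ .
\end{align*}
Then $E_r\le\cE(e_1)+\cE(e_2)+\cE(e_3)$.

\emph{Heterogeneity.} The vectors $e^{(k)}_1$ are defined for all $k\in\cH$. They sum to zero, and $\sum_{k\in\cH}\|e^{(k)}_1\|^2\le K\zeta^2$. Hence
\[
\|\bar e_1\|=\frac1n\Big\|\sum_{k\in\cH\setminus\cC}e^{(k)}_1\Big\|\le\frac{\sqrt{16\nu K}\,\sqrt K\,\zeta}n\le5\zeta\sqrt\nu \ .
\]
With Eq.~(\ref{eq:holder}) for $a=2$, we get $\cE(e_1)\le7\zeta\sqrt\nu$.

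\emph{Drift.} By Eq.~(\ref{eq:holder}) for $a=1$, smoothness and Eq.~(\ref{eq:speed}),
\[
\cE(e_2)\le\frac3n\sum_{k\in\cC}\|e^{(k)}_2\|\le3L\Big(\frac1\tau\sum_t\cD(x_t)+2\eta\tau\Big) \ .
\]
By Eq.~(\ref{eq:model}), the average of this bound over $r=1,\dots,N$ is at most $9L\eta\tau$.

\emph{Noise.} The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_iY_i|^p\le2\sum_i\E|Y_i|^p$ for real martingale differences and $p\in[1,2]$. Applying it to $\langle\psi,Y_i\rangle$ and averaging over $\psi$ extends it to vectors. The set $\cC$ does not depend on the samples. So $e^{(k)}_3$ and $\bar e_3$ are averages of $B\tau$ and $nB\tau$ martingale differences, respectively, and
\[
\E\|e^{(k)}_3\|^p\le2\sigma^p(B\tau)^{1-p} \ ,\qquad\E\|\bar e_3\|^p\le2\sigma^p(nB\tau)^{1-p} \ .
\]
Jensen's inequality and Eq.~(\ref{eq:holder}) for $a=p$ give
\[
\E[\cE(e_3)]\le3\sigma\Big(\frac1{KB\tau}\Big)^{1-\frac1p}+4\sigma\Big(\frac\nu{B\tau}\Big)^{1-\frac1p} \ .
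\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By Eq.~(\ref{eq:model}), $\bar x_{(r+1)\tau}=\bar x_{r\tau}-\eta\tau\hat u_r$ for a vector $\hat u_r$ with $\|\hat u_r-\bar u_r\|\le1/8$. In particular $\|\hat u_r\|\le9/8$, and smoothness gives
\[
f(\bar x_{(r+1)\tau})\le f(\bar x_{r\tau})-\eta\tau\langle g_r,\hat u_r\rangle+L\eta^2\tau^2 \ .
\]
Let $\Gamma_0=\sqrt{2L\Delta}$, and let $\Gamma_r=4\cdot10^4E_r+2^{-J}$ for $r\ge1$. If $\|g_r\|>\Gamma_r$, then $r\ge1$ and Lemma~\ref{lem:direction} gives $\|\hat u_r-\dir(g_r)\|\le1/2$. Hence $\langle g_r,\hat u_r\rangle\ge\|g_r\|/2$. If $\|g_r\|\le\Gamma_r$, then $\langle g_r,\hat u_r\rangle\ge-\frac98\|g_r\|\ge\|g_r\|/2-2\Gamma_r$. In both cases,
\[
f(\bar x_{(r+1)\tau})\le f(\bar x_{r\tau})-\frac{\eta\tau}2\|g_r\|+2\eta\tau\Gamma_r+L\eta^2\tau^2 \ .
\]
We sum over $r<N$ and use $\Gamma_0/N\le\sqrt{2L\Delta/N}\le\frac\Delta{\eta T}+L\eta\tau$ to obtain
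\begin{equation}\label{eq:sum}
\frac1N\sum_{r=0}^{N-1}\|g_r\|\le\frac{6\Delta}{\eta T}+6L\eta\tau+4\cdot2^{-J}+\frac{16\cdot10^4}N\sum_{r=1}^{N}E_r \ .
\end{equation}
Finally, for $r=\lfloor t/\tau\rfloor$,
\[
\|\nabla f(x^{(k)}_t)\|\le\|g_r\|+2L\eta\tau+L\|x^{(k)}_t-\bar x_t\| \ .
\]
By Eq.~(\ref{eq:model}), the last term averages to at most $L\eta\tau$ over $t<T$ and $k\in\cC$. For a single $k\in\cC$, it averages to at most $KL\eta\tau$ over $t<T$. Taking expectations in Eq.~(\ref{eq:sum}) and applying Lemma~\ref{lem:gradient} proves both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:free} and~\ref{cor:eps}}]
In Corollary~\ref{cor:free}, we have $\eta T=\sqrt N$ and $\nu2^J\ge N\ge\sqrt{2L\Delta}+2L\sqrt N$, so Eq.~(\ref{eq:cond}) holds. Substitute $\eta\tau=N^{-1/2}$, $B\tau\ge(\nu+1/K)N$ and $2^{-J}\le1/N$ into Eq.~(\ref{eq:main}). The extra term $KL/\sqrt N$ for a single worker vanishes as $N\to\infty$.

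For Corollary~\ref{cor:eps}, take $N=\lceil L\Delta/\epsilon^2\rceil$, and let $J$ be the smallest positive integer with $2^J\ge\max\{1/\epsilon,(\sqrt{2L\Delta}+2\epsilon N)/\nu\}$. Set $\eta=\epsilon/(L\tau)$, and let $B$ be the smallest positive integer with $B\tau\ge(\nu+1/K)(\sigma/\epsilon)^{p/(p-1)}$. Then Eq.~(\ref{eq:cond}) holds, and each of the last four terms in Eq.~(\ref{eq:main}) is at most $\epsilon$. The algorithm uses $2N\tau$ rounds and $NB\tau$ samples per worker.
\end{proof}

\section{Analysis of Optimality}\label{app:lower}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $d=1$, $x_0=0$, $\theta=|A'|/|\cH|$ and $a=\zeta/\sqrt{\theta(1-\theta)}$. Define two instances by
\[
f^{(k)}_\pm(x)=\frac L2x^2\quad\text{for }k\in A \ ,\qquad f^{(k)}_\pm(x)=\frac L2x^2\pm ax\quad\text{for }k\in A' \ .
\]
Both are $L$-smooth, and they have the same $\Delta$. The variance of the local gradients is $a^2\theta(1-\theta)=\zeta^2$, and $f_\pm'(x)=Lx\pm\theta a$.

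The adversary delivers zero over every corrupted link. Every link leaving $A$ is corrupted, so the output of each $k\in A$ has the same law in both instances. Hence
\[
\E|f_+'(\hat x^{(k)})|+\E|f_-'(\hat x^{(k)})|\ge2\theta a=2\zeta\sqrt{|A'|/|A|} \ .
\]
Each $k\in A$ thus has the claimed error in at least one instance, and one of the two instances accounts for at least half of $A$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:graphs}}]
The upper bounds follow from Corollary~\ref{cor:free} with $b=q$ and the values of $\nu$ given below. For each lower bound we choose a set $A'$, let $\cB$ be its neighbors outside $A'$, and apply Theorem~\ref{thm:lower} with $A=V\setminus(A'\cup\cB)$. In each case $|\cB|\le q$ and $|A|\ge K/2$.

\emph{Part 1.} By Eq.~(\ref{eq:conductance}), we may take $\nu=q/(\phi K)$. Let $A'$ be any set of $\lfloor q/D\rfloor$ workers. The lower bound is at least $\zeta\sqrt{q/(2DK)}$.

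\emph{Part 2.} In the $D$-dimensional grid with equal sides, at least $|S|^{1-1/D}$ edges leave any set with $|S|\le K/2$ \cite{grid}. The torus contains the grid, so $w(\partial S)\ge|S|^{1-1/D}/(2D)$. Let $s_*=(2Dq)^{D/(D-1)}\le10^{-6}K$. Since $2-2/D\ge1$, the term of $S$ in Eq.~(\ref{eq:exposure}) is at most
\[
\frac{|S|}K\min\Big\{1,\Big(\frac{s_*}{|S|}\Big)^{2-2/D}\Big\}\le\frac{s_*}K \ .
\]
So we may take $\nu=s_*/K$. Let $A'$ be a cube of side $\ell=\lfloor(q/(2D))^{1/(D-1)}\rfloor\ge1$. It fits in the torus because $\ell^D\le s_*$. It has at most $2D\ell^{D-1}\le q$ outside neighbors, and its size is $\Omega(q^{D/(D-1)})$.

\emph{Part 3.} Take a set $A'$ of size $s$, put $U=V\setminus A'$, and take $\cB\subseteq U$ of size $q$. Give weight $\frac1{2K}$ to every pair inside $U$, and weight $\frac1{2s}$ to every pair between $A'$ and $\cB$. The weights at each worker sum to at most one. The set $A'$ shows that $\phi\le q/(2s)$.

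Now let $|P|\le K/2$. Since $|U\setminus P|\ge K/4$, the links inside $U$ contribute at least $|P\cap U|/8$ to $w(\partial P)$. If $|P\cap\cB|\le q/2$, the other links contribute at least $|P\cap A'|q/(4s)$. If $|P\cap\cB|>q/2$, then
\[
\frac{|P\cap U|}8\ge\frac{|P\cap U|}{16}+\frac q{32}\ge\frac{|P\cap U|}{16}+\frac{q|P\cap A'|}{32s} \ .
\]
In both cases $w(\partial P)\ge q|P|/(32s)$, so $\phi\ge q/(32s)$. We may therefore take $\nu=q/(\phi K)\le32s/K\le10^{-6}$. The lower bound is at least $\zeta\sqrt{s/K}\ge\zeta\sqrt{\nu/32}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:threshold}}]
By Eq.~(\ref{eq:exposure}), $\nu_G(cb)\le c^2\nu_G(b)$ for $c\ge1$. Part 1 thus follows from Corollary~\ref{cor:free} with $\nu=\nu_{G_i}(cb_i)$, which is at most $10^{-6}$ for large $i$.

For Part 2, there is $\theta>0$ with $\nu_{G_i}(b_i)\ge\theta^2$ for infinitely many $i$. For such an $i$, a maximizer $S$ in Eq.~(\ref{eq:exposure}) satisfies $\theta^2K\le|S|\le K/2$ and $w(\partial S)\le b_i/\theta$. With $c=1/\theta$, the adversary can corrupt all links leaving $S$. Theorem~\ref{thm:lower} with $\cB=\emptyset$ and $A'=S$ gives error at least $\theta\zeta$ at $K/4$ or more workers.
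\end{proof}

\end{document}
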